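\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf X}
\newcommand{\A}{\mathsf A}
\newcommand{\G}{\mathsf G}
\newcommand{\D}{\mathsf D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
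\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Green--Bessel SVGD by Liouville's formula]{Green--Bessel SVGD by Liouville's Formula:\\ A Short Proof of Uniform-in-Time Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stein variational gradient descent, propagation of chaos, Liouville's formula, last-iterate rates}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Teolis and de Hoop on uniform-in-time propagation of chaos and last-iterate consistency for Green--Bessel Stein variational gradient descent on compact manifolds. The $N$-particle system is a gradient flow that expands the product target measure wherever its squared discrepancy exceeds a multiple of $1/N$. Since the total measure is one, Liouville's formula bounds the expected squared discrepancy at time $t$ by $O(1/t+1/N)$. Dobrushin's stability estimate passes this bound to the population, and the theorem follows. No energy or entropy identity for the population is used. The argument also needs less smoothing and improves the last-iterate rate from logarithmic to polynomial in $N$.
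\end{abstract}

\maketitle

\section{Introduction}

Why should a deterministic particle sampler end up near its target, when the energy it descends may have critical points far away? Teolis and de Hoop \cite{TdH} answer this for a version of Stein variational gradient descent (SVGD) \cite{LW} whose kernel is built from the Langevin generator of the target $\pi$. On a compact manifold, they prove that the empirical measure $\mu_t^N$ and the population law $\rho_t$ satisfy
\begin{equation}\label{eq:intro}
\E\sup_{t\ge0}\D(\mu_t^N,\rho_t)\le C[\log(2+N)]^{-1/2},
\end{equation}
where $\D$ is the maximum mean discrepancy of their Green--Bessel kernel. They first show that the population relaxes, using two dissipation laws for the nonlinear transport equation, and then transfer this to the particles. We argue in the opposite order. The long-time analysis then concerns only a finite-dimensional gradient flow.

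\subsection{Volume growth in configuration space}

The particles follow the gradient flow of $F=\frac N2\D(\mu^N,\pi)^2$. This function is a sum of squares of eigenfunctions of the $N$-particle Langevin generator, so the product rule gives
\[
\Div_{\pi^{\otimes N}}(-\nabla F)\ge\lambda_1N\,\D(\mu^N,\pi)^2-\kappa .
\]
Here $\lambda_1$ is the spectral gap and $\kappa$ does not depend on $N$. A trajectory with large energy at time $t$ had large energy at all earlier times, so volume has been expanding along it throughout. The total volume is one, so such trajectories are rare. The resulting estimate is
\begin{equation}\label{eq:intro-key}
\E\sup_{s\ge t}\D(\mu_s^N,\pi)^2\le C\Bigl(\frac1t+\frac1N\Bigr).
\end{equation}

\subsection{Why the population needs no separate estimate}

The flow depends Lipschitz continuously on its initial measure, with constant $Ce^{Ct}$ in $W_1$. Letting $N\to\infty$ in \eqref{eq:intro-key} at fixed $t$ therefore gives $\D(\rho_t,\pi)^2\le C/t$. Before time $c\log N$, stability keeps the two flows close to each other. After that time, both are close to $\pi$. This gives \eqref{eq:intro}.

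\subsection{Results and limits}

Theorem~\ref{thm:main} contains every assertion of the main theorem of \cite{TdH}, their Theorem~2.1. Three improvements come at no extra cost. The last-iterate bound has $1/N$ in place of $1/\log(2+N)$. The Wasserstein exponents have $r+1$ in place of $r+2$, where $r$ is the smoothing order. Finally, $r>d/2+2$ suffices in dimension $d$, in place of $r\ge2d+\lceil d/2\rceil+7$. We do not treat the finite-mode theorem or the conditional Euclidean extension in \cite{TdH}.

\subsection{Relation to earlier work}

The model and the theorem are due to \cite{TdH}, which has the only earlier proof we know. We also take from it the feature map, the use of a Euclidean embedding, and the observation that a monotone discrepancy controls all times beyond a logarithmic horizon. None of its results is assumed. The model descends from the inverse-generator kernel of \cite{LAWGD} and the discrepancy flows of \cite{AKSG}. Lin and Rigollet \cite{LR} also obtain population decay from entropy and energy, for the uniform target and kernels diagonal in a Laplace eigenbasis.

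The closest precedent for \eqref{eq:intro-key} is the work of Banerjee, Balasubramanian and Ghosal \cite{BBG}. They differentiate the entropy of the joint particle law relative to $\pi^{\otimes N}$ and obtain an $O(1/t+1/N)$ bound for the time-averaged squared Stein discrepancy. Proposition~\ref{prop:volume} is a Lagrangian form of their calculation. For this kernel the gradient structure shortens it and removes the time average. Positive weighted divergence also appears as a convergence criterion in control theory \cite{Rantzer}.

Balasubramanian, Banerjee and Korba \cite{BBK} join finite-time stability to separate particle and population target estimates, for time-averaged SVGD. Banerjee and Kim \cite{BK} do so in physical time with added Langevin noise. Our last step is the same cutoff argument. The stability estimate is Dobrushin's \cite{Dobrushin,Golse}, and we include its proof. Shi and Mackey \cite{SM} earlier used Wasserstein stability to control a kernel discrepancy for SVGD. Table~\ref{tab:comparison} shows which parts of the original proof are removed.

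\begin{table}[t]
\centering\small
\caption{The two proofs of the compact theorem.}\label{tab:comparison}
\begin{tabular}{@{}L{0.2\textwidth}L{0.43\textwidth}L{0.3\textwidth}@{}}
\toprule
Step & In \cite{TdH} & Here\tabularnewline
\midrule
Relaxation & Population energy and entropy identities, with a Hilbert-space chain rule and regularization at zero density (Section~4, Appendix~A) & Liouville's formula for the particle system\tabularnewline\addlinespace
Finite-time comparison & Independent nonlinear copies, force fluctuations, and a time supremum of an empirical process (Appendix~C) & Deterministic stability and one variance at time zero\tabularnewline\addlinespace
Kernel regularity & Differentiated local Weyl law and dyadic tail sums (Section~6, Appendix~B) & Sobolev embedding\tabularnewline\addlinespace
From $\D$ to $W_1$ & Heat semigroup and It\^o's formula (Section~6, Appendix~B) & Mollification in charts\tabularnewline
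\bottomrule
\end{tabular}
\end{table}

\subsection{Plan of the proof}

Section~\ref{sec:framework} states the theorem and the textbook facts we use. Section~\ref{sec:features} proves two static lemmas. Section~\ref{sec:volume} proves \eqref{eq:intro-key}, and Section~\ref{sec:alltime} deduces the theorem. The appendix recalls the standard passage to labelled particles.

\section{Framework and main result}\label{sec:framework}

\subsection{Target, discrepancy, and dynamics}

Let $\X$ be a compact connected smooth Riemannian manifold of dimension $d\ge1$, without boundary. Let $\pi$ be a probability measure with smooth positive density. Put $\Div_\pi u=\pi^{-1}\nabla\cdot(\pi u)$ and $\A=-\Div_\pi\nabla$. The space $L^2(\pi)$ has an orthonormal basis of smooth real eigenfunctions,
\[
\A\varphi_n=\lambda_n\varphi_n,\qquad \varphi_0=1,\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty .
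\]
We write $\mu(h)=\int h\dd\mu$ and $\hat h_n=\pi(h\varphi_n)$. For an integer $r$ and $n\ge1$, set $q_n=\lambda_n^{-1}(1+\lambda_n)^{-r}$. The Green--Bessel kernel and its discrepancy are
\begin{equation}\label{eq:GD}
\G(x,y)=\sum_{n\ge1}q_n\varphi_n(x)\varphi_n(y),
\qquad
\D(\mu,\nu)^2=\sum_{n\ge1}q_n|\mu(\varphi_n)-\nu(\varphi_n)|^2 .
\end{equation}
The particles and their empirical measure are given by
\begin{equation}\label{eq:particles}
\dot X_i=-\frac1N\sum_{j=1}^N\nabla_x\G(X_i,X_j),
\qquad
\mu_t^N=\frac1N\sum_{i=1}^N\delta_{X_i(t)},
\end{equation}
and the population solves
\begin{equation}\label{eq:population}
\partial_t\rho_t+\nabla\cdot(\rho_tv_{\rho_t})=0,
\qquad
v_\mu(x)=-\int\nabla_x\G(x,y)\,\mu(\mathrm dy).
\end{equation}
A solution is classical if its density is $C^1$ in $(t,x)$. On $\X^k$, the distance $W_1$ refers to the sum of the $k$ Riemannian distances.

\subsection{The compact theorem}

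\begin{theorem}\label{thm:main}
Let $r>d/2+2$ be an integer and put $\alpha=1/[2(r+1)]$. Let $\rho_0=f_0\pi$ be a probability measure with $f_0\in C^\infty(\X)$ and $0\le f_0\le M_0$, and let $X_1(0),\dots,X_N(0)$ be independent with law $\rho_0$. Then \eqref{eq:particles} has a unique global solution, and \eqref{eq:population} has a unique global classical solution, which is smooth in space. There is $C=C(\X,\pi,r,M_0)$ such that, for all $N\ge1$ and $t>0$,
\begin{align}
\E\sup_{s\ge0}\D(\mu_s^N,\rho_s)&\le C[\log(2+N)]^{-1/2},\label{eq:main-D}\\
\E\sup_{s\ge0}W_1(\mu_s^N,\rho_s)&\le C[\log(2+N)]^{-\alpha},\label{eq:main-W}\\
W_1(\rho_t,\pi)&\le C(1+t)^{-\alpha},\label{eq:main-pop}\\
\E\sup_{s\ge t}W_1(\mu_s^N,\pi)&\le C\bigl(N^{-1}+t^{-1}\bigr)^{\alpha}.\label{eq:main-last}
\end{align}
Moreover, for $1\le k\le N$,
\begin{equation}\label{eq:main-labelled}
W_1\bigl(\Law(X_1(t),\dots,X_k(t)),\pi^{\otimes k}\bigr)
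\le k\,\E W_1(\mu_t^N,\pi)+\frac{k(k-1)}{2N}\diam\X .
\end{equation}
In particular, for fixed $k$, the left sides of \eqref{eq:main-last} and \eqref{eq:main-labelled} tend to zero along every sequence $t=t_N\to\infty$.
\end{theorem}

\begin{remark}[Recovering the original rates]
The bounds of \cite[Theorem~2.1]{TdH} follow because $W_1\le\diam\X$, $N^{-1}\le2/\log(2+N)$, and $\min\{1,a^{1/(r+1)}\}\le a^{1/(r+2)}$ for $a\ge0$.
\end{remark}

\subsection{Textbook inputs}

Besides the Picard--Lindel\"of theorem and Kantorovich--Rubinstein duality, we use two standard facts.

\emph{Elliptic regularity and Sobolev embedding} \cite[Chapters~4--5]{Taylor}. For integers $s,j\ge0$,
\begin{equation}\label{eq:sobolev}
\norm h_{H^s}^2\asymp\sum_{n\ge0}(1+\lambda_n)^s\hat h_n^2,
\qquad\quad
\norm h_{C^j}\le C\norm h_{H^s}\quad\text{if }s>j+d/2,
\end{equation}
and $H^s(\X)$ consists of the functions for which the sum is finite.

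\emph{Liouville's formula} \cite[Chapter~V]{Hartman}. Let $\omega$ be a measure with smooth positive density on a compact manifold without boundary. Let $u_t$ be a vector field that is continuous in $t$ with values in $C^j$, $j\ge1$. Its flow $Z_t$ exists for all times and consists of $C^j$ diffeomorphisms, and $Z_t$ and $Z_t^{-1}$ are continuous in $t$ in the $C^j$ topology. For every continuous $h$,
\begin{equation}\label{eq:liouville}
\int(h\circ Z_t)\,J_t\dd\omega=\int h\dd\omega,
\qquad
J_t=\exp\int_0^t(\Div_\omega u_s)\circ Z_s\dd s .
\end{equation}

\section{From the target generator to a feature map}\label{sec:features}

Define $\Psi(x)=\bigl(\sqrt{q_n}\,\varphi_n(x)\bigr)_{n\ge1}$. We write $|\cdot|$ and $\ip\cdot\cdot$ for the norm and inner product of $\ell^2$.

\begin{lemma}[Regularity]\label{lem:feature}
The finite truncations of $\Psi$ converge to $\Psi$ in $C^2(\X;\ell^2)$.
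\end{lemma}

\begin{proof}
For $|a|\le1$ and $1\le K\le K'$, apply \eqref{eq:sobolev} with $s=r$ and $j=2$:
\[
\Bigl\lVert\sum_{n=K}^{K'}a_n\sqrt{q_n}\,\varphi_n\Bigr\rVert_{C^2}^2
\le C\sum_{n=K}^{K'}\frac{a_n^2}{\lambda_n}\le\frac C{\lambda_K}.
\]
At any point, a derivative of the sum on the left is the inner product of $a$ with the same derivative of the block $(\Psi_n)_{K\le n\le K'}$. Taking the supremum over $a$ shows that this block has $C^2(\X;\ell^2)$ norm at most $C\lambda_K^{-1/2}$. Hence the truncations form a Cauchy sequence.
\end{proof}

It follows that
\begin{equation}\label{eq:features}
\G(x,y)=\ip{\Psi(x)}{\Psi(y)},\qquad
\D(\mu,\nu)=|\mu(\Psi)-\nu(\Psi)|,\qquad \pi(\Psi)=0 .
\end{equation}
In particular $\nabla_x\G$ is $C^1$ on $\X\times\X$, so \eqref{eq:particles} has a unique global solution.

\begin{lemma}[Comparison of distances]\label{lem:metrics}
For all probability measures $\mu,\nu$ on $\X$,
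\[
\D(\mu,\nu)\le CW_1(\mu,\nu),\qquad W_1(\mu,\nu)\le C\D(\mu,\nu)^{2\alpha}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\Psi$ is Lipschitz. For the second, write $\D=\D(\mu,\nu)$. By \eqref{eq:sobolev}, the expansion of a smooth function $h$ converges uniformly, so Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
|\mu(h)-\nu(h)|\le\D\,\Bigl(\sum_{n\ge1}\hat h_n^2/q_n\Bigr)^{1/2}\le C\D\,\norm h_{H^{r+1}}.
\end{equation}
Let $\phi$ be $1$-Lipschitz and vanish at some point, and let $0<\eps\le1$. Split $\phi$ with a fixed finite partition of unity subordinate to charts. Mollify each piece at scale $c\eps$, with $c$ small enough to keep the supports inside the charts. The pieces have uniformly bounded Lipschitz norms, so the sum $h$ of their mollifications satisfies
\[
\norm{\phi-h}_\infty\le C\eps,\qquad\norm h_{C^{r+1}}\le C\eps^{-r}.
\]
In the second bound, one derivative falls on the Lipschitz piece and the others on the mollifier. Duality and \eqref{eq:dual} give $W_1(\mu,\nu)\le C(\eps+\eps^{-r}\D)$. If $0<\D\le1$, take $\eps=\D^{1/(r+1)}$. If $\D=0$, let $\eps\to0$. If $\D>1$, use $W_1\le\diam\X$.
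\end{proof}

Finite sums of eigenfunctions show that $\D$ is the best constant in the first inequality of \eqref{eq:dual}. Thus \eqref{eq:GD} agrees with the dual definition of the discrepancy in \cite{TdH}.

\section{Volume expansion and particle relaxation}\label{sec:volume}

The next proposition is the only long-time estimate in the proof. Put
\[
\kappa=\max_{x\in\X}\sum_{n\ge1}|\nabla\Psi_n(x)|^2,
\]
which is finite by Lemma~\ref{lem:feature}.

\begin{proposition}[Particle relaxation]\label{prop:volume}
For all $N\ge1$ and $t>0$,
\begin{equation}\label{eq:relaxation}
\E\sup_{s\ge t}\D(\mu_s^N,\pi)^2\le\frac1{\lambda_1}\Bigl(\frac{\log M_0}t+\frac\kappa N\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Give $\X^N$ the product Riemannian metric and the measure $\Pi=\pi^{\otimes N}$. Define
\[
m(x_1,\dots,x_N)=\frac1N\sum_{i=1}^N\Psi(x_i),\qquad F=\frac N2|m|^2\in C^2(\X^N).
\]
By \eqref{eq:features}, $|m|$ is the discrepancy between the empirical measure and $\pi$, and
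\[
\nabla_{x_i}F=\sum_{n\ge1}m_n\nabla\Psi_n(x_i)=\frac1N\sum_{j=1}^N\nabla_x\G(x_i,x_j).
\]
So \eqref{eq:particles} is the flow of $-\nabla F$, and $\D(\mu_s^N,\pi)$ is nonincreasing in $s$. In particular, the supremum in \eqref{eq:relaxation} is attained at $s=t$.

Let $\A_N=-\Div_\Pi\nabla=\sum_i\A_{x_i}$. Each coordinate of $m$ satisfies $\A_Nm_n=\lambda_nm_n$, so $\frac12\A_N(m_n^2)=\lambda_nm_n^2-|\nabla m_n|^2$. Summing over $n$, as Lemma~\ref{lem:feature} permits, gives
\begin{equation}\label{eq:divergence}
\Div_\Pi(-\nabla F)=\A_NF
=N\sum_{n\ge1}\lambda_nm_n^2-\frac1N\sum_{i=1}^N\sum_{n\ge1}|\nabla\Psi_n(x_i)|^2
\ge\lambda_1N|m|^2-\kappa .
\end{equation}

Let $J_t$ be the Jacobian \eqref{eq:liouville} of this flow relative to $\Pi$, viewed as a function of the initial configuration. By \eqref{eq:divergence} and monotonicity,
\begin{equation}\label{eq:jacobian}
\log J_t\ge t\bigl(\lambda_1N\,\D(\mu_t^N,\pi)^2-\kappa\bigr).
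\end{equation}
Taking $h=1$ in \eqref{eq:liouville} gives $\int J_t\dd\Pi=1$. The initial law is at most $M_0^N\Pi$, so $\E J_t\le M_0^N$. By Jensen's inequality, $\E\log J_t\le N\log M_0$. Taking expectations in \eqref{eq:jacobian} proves \eqref{eq:relaxation}.
\end{proof}

\section{Stability of the flow and the all-time bound}\label{sec:alltime}

\subsection{One flow for all initial measures}

The following classical construction gives both the population solution and its comparison with the particles.

\begin{proposition}[Well-posedness and Dobrushin's estimate]\label{prop:flow}
Equation \eqref{eq:population} has a unique global classical solution starting from $\rho_0$. It consists of probability measures with smooth densities. There are $C,L>0$, depending only on $(\X,\pi,r)$, such that for every initial particle configuration,
\begin{equation}\label{eq:dobrushin}
W_1(\mu_t^N,\rho_t)\le Ce^{2Lt}\,W_1(\mu_0^N,\rho_0),\qquad t\ge0 .
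\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} Embed $\X$ smoothly in some $\R^p$. By compactness, Euclidean and Riemannian distances on $\X$ are comparable. Extend $b=-\nabla_x\G$ to a compactly supported $C^1$ map $\R^p\times\R^p\to\R^p$ by composing with the nearest-point projection onto $\X$ in each variable and multiplying by a cutoff. Then $b(x,y)$ is tangent to $\X$ whenever $x\in\X$. Let $L>0$ be a Lipschitz constant for $b$ in each variable. For a probability measure $\mu$ on $\X$, consider
\begin{equation}\label{eq:lagrangian}
\partial_tY_t^\mu(x)=\int b\bigl(Y_t^\mu(x),Y_t^\mu(y)\bigr)\,\mu(\mathrm dy),\qquad Y_0^\mu(x)=x .
\end{equation}
This is an ordinary differential equation in $C(\X;\R^p)$ with a $2L$-Lipschitz right side, so it has a unique global solution. Put $\mu_t=(Y_t^\mu)_\#\mu$. The field $\int b(\cdot,y)\,\mu_t(\mathrm dy)$ is tangent to $\X$ and continuous in $t$ with values in $C^1$. Hence $Y_t^\mu$ preserves $\X$ and is the flow of $v_{\mu_t}$, and $\mu_t$ solves \eqref{eq:population} weakly. For $\mu=\mu_0^N$, the points $Y_t^\mu(X_i(0))$ solve \eqref{eq:particles}, so $\mu_t=\mu_t^N$. For $\mu=\rho_0$, we define $\rho_t=\mu_t$.

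\emph{Stability.} Let $\gamma$ be an optimal coupling of $\mu$ and $\nu$, and put
\[
e(t)=\int|Y_t^\mu(x)-Y_t^\nu(x')|\,\gamma(\mathrm dx,\mathrm dx').
\]
Writing the right sides of \eqref{eq:lagrangian} for $\mu$ and $\nu$ as integrals against $\gamma$, we get
\[
|\partial_tY_t^\mu(x)-\partial_tY_t^\nu(x')|\le L|Y_t^\mu(x)-Y_t^\nu(x')|+Le(t).
\]
Thus $e(t)\le e(0)+2L\int_0^te(s)\dd s$. Gr\"onwall's lemma and the comparability of distances give $W_1(\mu_t,\nu_t)\le Ce^{2Lt}W_1(\mu,\nu)$, which includes \eqref{eq:dobrushin}.

\emph{Smoothness.} Let $Y_t=Y_t^{\rho_0}$, and now let $J_t$ be its Jacobian relative to $\pi$. By \eqref{eq:liouville},
\begin{equation}\label{eq:density}
\rho_t=f_t\pi,\qquad f_t=(f_0/J_t)\circ Y_t^{-1}.
\end{equation}
So $t\mapsto f_t$ is continuous in $C^0$. Suppose it is continuous in $C^j$, and hence in $H^j$. By \eqref{eq:sobolev}, the velocity $v_{\rho_t}=-\nabla\sum_{n\ge1}q_n\pi(f_t\varphi_n)\varphi_n$ is continuous in $H^{j+2r+1}\subset C^{j+2}$. Then $J_t$ and $Y_t^{-1}$ are continuous in $C^{j+1}$, and so is $f_t$. By induction, $f_t$ is continuous in every $C^j$. The weak equation $\partial_tf_t=-\Div_\pi(f_tv_{\rho_t})$ therefore has a continuous right side and holds classically.

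\emph{Uniqueness.} Let $\tilde\rho_t=\tilde f_t\pi$ be a classical solution starting from $\rho_0$. Let $\tilde Y_t$ and $\tilde J_t$ be the flow and Jacobian of $v_{\tilde\rho_t}$. The equation says that $(\tilde f_t\circ\tilde Y_t)\tilde J_t$ is constant in time, so $\tilde\rho_t=(\tilde Y_t)_\#\rho_0$. Hence $\tilde Y$ solves \eqref{eq:lagrangian} with $\mu=\rho_0$, and $\tilde\rho_t=\rho_t$.
\end{proof}

\subsection{Completing the argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Well-posedness has been proved. At time zero, independence and \eqref{eq:features} give
\[
\E\D(\mu_0^N,\rho_0)^2=\frac1N\,\E|\Psi(X_1(0))-\rho_0(\Psi)|^2\le\frac CN .
\]
By Lemma~\ref{lem:metrics} and \eqref{eq:dobrushin}, every sample satisfies $\D(\mu_s^N,\rho_s)\le Ce^{2Ls}\D(\mu_0^N,\rho_0)^{2\alpha}$ for all $s\ge0$. Jensen's inequality then yields
\begin{equation}\label{eq:finite-time}
\E\sup_{s\le T}\D(\mu_s^N,\rho_s)\le Ce^{2LT}N^{-\alpha}.
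\end{equation}

Fix $t>0$ and let $N\to\infty$ in $\D(\rho_t,\pi)\le\E\D(\rho_t,\mu_t^N)+\E\D(\mu_t^N,\pi)$. By \eqref{eq:finite-time} and \eqref{eq:relaxation},
\begin{equation}\label{eq:pop-decay}
\D(\rho_t,\pi)^2\le\frac{\log M_0}{\lambda_1t}.
\end{equation}

Now fix $T>0$. For $s\le T$ use \eqref{eq:finite-time}. For $s\ge T$ use $\D(\mu_s^N,\rho_s)\le\D(\mu_s^N,\pi)+\D(\rho_s,\pi)$ with \eqref{eq:relaxation} and \eqref{eq:pop-decay}. Together these give
\[
\E\sup_{s\ge0}\D(\mu_s^N,\rho_s)\le C\bigl(e^{2LT}N^{-\alpha}+T^{-1/2}+N^{-1/2}\bigr).
\]
With $T=\frac\alpha{4L}\log(2+N)$, the first term is $O(N^{-\alpha/2})$, and \eqref{eq:main-D} follows.

Finally, the bound $W_1\le C\D^{2\alpha}$ and Jensen's inequality turn \eqref{eq:main-D}, \eqref{eq:pop-decay} and \eqref{eq:relaxation} into \eqref{eq:main-W}, \eqref{eq:main-pop} and \eqref{eq:main-last}, respectively. For $t\le1$ in \eqref{eq:main-pop}, use $W_1\le\diam\X$. The particles are exchangeable at every time, and Appendix~\ref{app:labelled} shows that this implies \eqref{eq:main-labelled}.
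\end{proof}

\section{Scope and further questions}

The volume argument also gives a tail bound. Applying Markov's inequality to $J_t$ in the proof of Proposition~\ref{prop:volume}, in place of Jensen's inequality, we obtain for $u>0$
\[
\mathbb P\Bigl(\sup_{s\ge t}\D(\mu_s^N,\pi)^2\ge\frac{\log M_0}{\lambda_1t}+\frac\kappa{\lambda_1N}+u\Bigr)\le e^{-\lambda_1Ntu}.
\]
Both this bound and \eqref{eq:relaxation} use only that the initial joint law is at most $M_0^N\pi^{\otimes N}$. They need neither independence nor smoothness of that law.

The logarithm remains in \eqref{eq:main-D} and \eqref{eq:main-W} because the stability constant in \eqref{eq:dobrushin} is exponential in time. A constant growing polynomially in time would make those two rates polynomial in $N$ as well. We do not know whether such a bound holds under the hypotheses of Theorem~\ref{thm:main}.

\appendix
\section{Labelled particles}\label{app:labelled}

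We prove \eqref{eq:main-labelled} by the classical comparison of sampling with and without replacement \cite{DF}, using the same coupling as \cite[Appendix~E]{TdH}. Fix $t$ and write $X_i=X_i(t)$.

Let $I_1,\dots,I_k$ be independent uniform labels in $\{1,\dots,N\}$, independent of the particles. For $j=1,\dots,k$ in turn, put $I_j'=I_j$ unless $I_j\in\{I_1',\dots,I_{j-1}'\}$. In that case, which has probability $(j-1)/N$, choose $I_j'$ uniformly outside this set. The labels $I_j'$ are distinct and independent of the particles. By exchangeability, $(X_{I_j'})_{j\le k}$ has the law of $(X_1,\dots,X_k)$. Its expected distance from $(X_{I_j})_{j\le k}$ is at most
\[
\sum_{j=1}^k\frac{j-1}N\diam\X=\frac{k(k-1)}{2N}\diam\X .
\]
Given the particles, $(X_{I_j})_{j\le k}$ has law $(\mu_t^N)^{\otimes k}$. A product coupling shows that this law is within $kW_1(\mu_t^N,\pi)$ of $\pi^{\otimes k}$. Convexity of $W_1$ and the triangle inequality give \eqref{eq:main-labelled}.\qed

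\end{document}
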